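# A short derivation of the asymptotic rates of coordinate descent in polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Bilenne's theorem on cyclic, scaled gradient projection in a product of polyhedra. A whole cycle is written as one variational inequality. The limit of this inequality gives convergence, its constant term identifies the active constraints, and its linear term gives the rate matrix. One clause of the original statement, which concerns function values, is false as a bound on individual cycles. We give a counterexample and prove the clause as an attained root rate. The same argument yields the rates of the synchronous and random implementations.

## 1 Introduction

Near a solution where strict complementarity holds, coordinate descent in a polyhedron behaves like a linear iteration on one of its faces. Bilenne [1] computed the matrix of this iteration for blocks of any size, variable scaling and Armijo line search. The central result, [1, Proposition 4], treats the cyclic method and bounds the spectral radius of its matrix.

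Both that proof and the later analysis of Klopfenstein et al. [2] linearize the coordinate mappings one at a time, and must then deal with a product of Jacobians. Here no such product is formed. The endpoint of a cycle minimizes over the feasible set a linear function whose coefficient vector is known explicitly. One Taylor expansion of this vector gives both the face and the matrix. The ingredients are classical and are credited where they appear; our contribution is their arrangement. Beyond elementary calculus and convexity, we use only Farkas' lemma and Gelfand's formula $\|A^k\|^{1/k}\to\rho(A)$.

*Outline —* Section 2 describes the algorithm and the inequality satisfied by a cycle. Section 3 proves the main result, Proposition 3, and then turns to synchronous and random implementations. Two standard facts, on line search and on root rates, are proved in the Appendix.

*Notation —* A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $\|x\|_W^2:=x'Wx$, and $\rho(A)$ is the spectral radius of $A$. The blocks of a vector $x$ are $x_1,\dots,x_n$. The *root rate* of a sequence is $r(u^k):=\limsup_k\|u^k\|^{1/k}$.

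## 2 The gradient projection algorithm

### 2.1 Formulation

**Problem 1.** *Minimize a convex function $f:\mathbb R^m\to\mathbb R$ with $\ell$-Lipschitz gradient over a nonempty product of polyhedra*
$$X=X_1\times\dots\times X_n=\{x\mid a_j'x\le b_j,\ j=1,\dots,p\}.$$

Fix $\beta,\sigma\in(0,1)$. For $x\in X$, let $T(x)=\operatorname{diag}(T_1(x),\dots,T_n(x))$ be a symmetric scaling matrix with eigenvalues in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$.

**Algorithm 1 (Gradient projection in direction $i$).** *Given $x\in X$ and a step size $t\in(0,1]$, set $B=[tT_i(x)]^{-1}$. The new point $x^+$ is obtained by adding to the block $x_i$ the displacement*
$$d=\arg\min_u\{\nabla_if(x)'u+\tfrac12\|u\|_B^2\mid x_i+u\in X_i\}.\tag{1}$$
*The Armijo rule selects the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which*
$$f(x)-f(x^+)\ge\sigma\|d\|_B^2.\tag{2}$$

The optimality condition for (1) reads
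$$[\nabla_if(x)+Bd]'(w_i-x_i-d)\ge0,\qquad\forall w_i\in X_i.\tag{3}$$
Let $\mathcal A(x):=\{j\mid a_j'x=b_j\}$. The following assumption is in force throughout.

**Assumption 1.** *Problem 1 has exactly one solution $x^\star$, the function $f$ is $C^2$ near $x^\star$, and $T$ is continuous at $x^\star$. Strict complementarity holds:*
$$g:=\nabla f(x^\star)=-\sum\nolimits_{j\in\mathcal A(x^\star)}\alpha_ja_j\quad\text{with all }\alpha_j>0.\tag{4}$$

Write $H:=\nabla^2f(x^\star)=D-L-L'$, with $D$ block diagonal and $L$ strictly block lower triangular. The step-size condition of [1] is
$$2(1-\sigma)T(x^\star)^{-1}\succ D.\tag{5}$$
These are the hypotheses of [1, Proposition 4], except that we do not need $f$ to be strictly convex. The next result is standard (cf. [3] and [1, Proposition 1]) and is proved in the Appendix.

**Proposition 1 (Line search).** *The Armijo step sizes are bounded away from $0$. For $t=1$ we have $d=O(\|x-x^\star\|)$. Under (5), the Armijo rule selects $t=1$ at all $x\in X$ near $x^\star$.*

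### 2.2 Descent in polyhedral sets

The *reduced space* is $\{u\mid a_j'u=0,\ j\in\mathcal A(x^\star)\}$. It consists of the vectors $u$ such that $x^\star\pm\epsilon u\in X$ for small $\epsilon$, so it is a product, like $X$. Let $E$ be a block-diagonal matrix whose columns are an orthonormal basis of this space. Then $E'g=0$ by (4). We set
$$\tilde H:=E'HE,\quad\tilde D:=E'DE,\quad\tilde L:=E'LE,\quad\tilde T:=[E'T(x^\star)^{-1}E]^{-1}.$$

All we need from the geometry of $X$ is a form of the exposed-face principle of Burke and Moré [4]. It makes no reference to an algorithm.

**Proposition 2 (Identification).** *Let $y\in X$ and $v\in\mathbb R^m$ satisfy*
$$v'(w-y)\ge0,\qquad\forall w\in X.\tag{6}$$
*If $(y,v)$ is close enough to $(x^\star,g)$, then $\mathcal A(y)=\mathcal A(x^\star)$ and $E'v=0$.*

*Proof.* By Farkas' lemma, $-v$ lies in the cone generated by $\{a_j\}_{j\in\mathcal A(y)}$. There are finitely many such cones and each is closed, so for $v$ close enough to $g$ this cone also contains $-g$. Hence
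$$0\le g'(x^\star-y)\overset{(4)}{=}\sum\nolimits_{j\in\mathcal A(x^\star)}\alpha_j(a_j'y-b_j).$$
No term of the sum is positive, so all vanish and $\mathcal A(x^\star)\subset\mathcal A(y)$. The reverse inclusion holds for $y$ near $x^\star$. Thus $v$ is a combination of $\{a_j\}_{j\in\mathcal A(x^\star)}$, and $E'v=0$. ∎

### 2.3 Coordinate descent

The *cyclic* mapping $y=\mathcal S(x)$ applies Algorithm 1 with the Armijo rule in the directions $1,\dots,n$ in turn. Direction $i$ is therefore processed at the point $\xi^i=(y_1,\dots,y_{i-1},x_i,\dots,x_n)$. The *synchronous* mapping $y=\mathcal J(x)$ computes every block $y_i$ at $\xi^i=x$, with step size $1$.

In both cases, let $t_i$ be the step size in direction $i$ and define $v$ by
$$v_i:=\nabla_if(\xi^i)+[t_iT_i(\xi^i)]^{-1}(y_i-x_i).\tag{7}$$
Summing (3) over $i$ shows that *the pair $(y,v)$ satisfies (6)*. For quadratic costs, this is the matrix-splitting description of a cycle; see Luo and Tseng [5].

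Since $\|\xi^i-x\|\le\|y-x\|$ and the $t_i$ are bounded away from $0$, there is a constant $C$ such that
$$\|v-\nabla f(x)\|\le C\|y-x\|.\tag{8}$$
For the cyclic mapping, summing (2) gives, with $c:=\sigma/\bar\lambda$,
$$f(x)-f(y)\ge c\|y-x\|^2.\tag{9}$$

## 3 Asymptotic convergence rates

The proof in [1] takes global convergence and the coordinate form of identification from the author's thesis. It multiplies the coordinate Jacobians by a block-matrix induction, quotes the Ostrowski–Reich theorem, and reaches singular Hessians by perturbation.

The analysis in [2] allows more general separable nonsmooth terms. However, it is confined to scalar coordinates and fixed steps, and it assumes convergence and a definite reduced Hessian. It already stacks the optimality conditions of a cycle, in order to apply an identification theorem for partly smooth functions. The rate is then obtained separately, by differentiating the proximal mappings.

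We read the rate from the stacked condition itself, in the spirit of the unconstrained Gauss–Seidel theory of [6] and [7, Chapter 10]. Identity (13) below is the classical energy identity behind the Ostrowski–Reich theorem [8]. It takes one line to prove and covers singular Hessians directly.

Let $h(x):=f(x)-f(x^\star)$. If the reduced space is $\{0\}$, spectral radii and the number $q$ below are read as $0$.

**Proposition 3 (Asymptotic rate of $\mathcal S$).** *Suppose that Assumption 1 and (5) hold. Let $x^{k+1}=\mathcal S(x^k)$ with $x^0\in X$ arbitrary, and define*
$$S:=[\tilde T^{-1}-\tilde L]^{-1}[\tilde T^{-1}-\tilde D+\tilde L'].\tag{10}$$

*(a) The sequence converges to $x^\star$. For large $k$ we have $x^k=x^\star+Ez^k$, with $z^{k+1}=Sz^k+o(\|z^k\|)$.*

*(b) We have $\rho(S)\le1$. The inequality is strict if and only if $\tilde H\succ0$, and in particular whenever $H\succ0$.*

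*(c) We have $r(h(x^k))\le\rho(S)^2$, with equality for some $x^0$.*

*(d) We have $h(x^{k+1})\le(q+o(1))\,h(x^k)$, where*
$$q:=\max_{z\ne0}\|Sz\|_{\tilde H}^2/\|z\|_{\tilde H}^2<1\ \text{ if }\tilde H\succ0,\qquad q:=\rho(S)^2=1\ \text{ otherwise.}$$

*Proof. Step 1: convergence.* By uniqueness, $h\ge\eta$ for some $\eta>0$ at the points of $X$ at distance $1$ from $x^\star$. By convexity, $h(x)\ge\eta\|x-x^\star\|$ further out. The sublevel sets of $h$ in $X$ are thus compact. By (9), $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$. By (6) and (8), every cluster point $\bar x$ satisfies $\nabla f(\bar x)'(w-\bar x)\ge0$ for all $w\in X$, and so equals $x^\star$.

*Step 2: linearization.* Let $y=\mathcal S(x)$ with $x\in X$ near $x^\star$. Proposition 1, applied in each direction in turn, shows that all $t_i=1$ and $y-x=O(\|x-x^\star\|)$. The $i$th block of $H(\xi^i-x)$ equals that of $-L(y-x)$. Hence (7) expands as
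$$v=g+H(x-x^\star)+[T(x^\star)^{-1}-L](y-x)+o(\|x-x^\star\|).\tag{11}$$
In particular $(y,v)$ is near $(x^\star,g)$. Proposition 2 then gives $E'v=0$ and $y=x^\star+Ez^+$ for some $z^+$. If also $x=x^\star+Ez$, multiplying (11) by $E'$ yields
$$\tilde Hz+M(z^+-z)=o(\|z\|),\qquad M:=\tilde T^{-1}-\tilde L.\tag{12}$$
By (5), $Q:=2\tilde T^{-1}-\tilde D\succ0$. Thus $M+M'=Q+\tilde H\succ0$, and $M$ is invertible. Since $S=I-M^{-1}\tilde H$, equation (12) says that $z^+=Sz+o(\|z\|)$. This proves (a).

*Step 3: spectrum.* For any $z$, the vector $u=z-Sz$ satisfies $Mu=\tilde Hz$. Therefore $z'\tilde Hz-(Sz)'\tilde HSz=2u'Mu-u'\tilde Hu=u'Qu$, that is,
$$\tilde H-S'\tilde HS=(I-S)'Q(I-S).\tag{13}$$
For a complex eigenvector $z$ of $S$ with eigenvalue $\mu$, this gives
$$(1-|\mu|^2)\,\bar z'\tilde Hz=|1-\mu|^2\,\bar z'Qz.$$
As $\tilde H\succeq0$ and $Q\succ0$, either $\mu=1$ or $|\mu|<1$. Moreover, $1$ is an eigenvalue of $I-M^{-1}\tilde H$ exactly when $\tilde H$ is singular. This proves (b).

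*Step 4: function values.* By (9), Taylor's theorem and $E'g=0$, for large $k$ we have
$$c\|z^{k+1}-z^k\|^2\le h(x^k)=\tfrac12\|z^k\|_{\tilde H}^2+o(\|z^k\|^2).\tag{14}$$
If $\tilde H\succ0$, then (d) follows from (a) and (14), and $q<1$ because the right side of (13) is positive definite. Otherwise (d) follows from (9).

The equality in (14) gives $r(h(x^k))\le r(z^k)^2\le1$. Conversely, if $h(x^k)=O(\theta^{2k})$ with $0<\theta<1$, then the increments of $z^k$ are $O(\theta^k)$, and summing them gives $z^k=O(\theta^k)$. Thus $r(h(x^k))=r(z^k)^2$.

Finally, the compact sublevel sets of $h$ are invariant under $\mathcal S$ and shrink to $x^\star$. Together with (a), this makes $0$ an asymptotically stable fixed point of $z\mapsto z^+$. Lemma 1 in the Appendix now gives (c). ∎

**Remark 1 (The meaning of the rate $\rho(S)^2$).** Parts (a) and (b) contain all the assertions of [1, Proposition 4] on the iterates and the spectrum. Its remaining assertion, as defined there, would give (d) with $\rho(S)^2$ in place of $q$. This is false in general.

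Take $X=[-3,3]^2$, $f(x)=\frac12(3x_1^2-4x_1x_2+3x_2^2)$, $T=\frac12I$ and $\sigma=\frac18$. All the hypotheses hold. From $x^0=(2,0)$, no constraint is met and every unit step is accepted, since it lowers $f$ by $d^2/2\ge2\sigma d^2$. Hence $x^{k+1}=Sx^k$, where
$$S=\begin{pmatrix}-1/2&1\\-1/2&1/2\end{pmatrix},\qquad S^2=-\tfrac14I.$$
The values of $h$ are $6,1,\frac38,\frac1{16},\dots$, and their ratios alternate between $\frac16$ and $\frac38$, whereas $\rho(S)^2=\frac14$.

The error lies between equations (31) and (32) of [1], where an operator norm is replaced by a spectral radius. Parts (c) and (d) provide both repairs: (c) keeps the constant, and (d) keeps the form of the inequality.

### 3.1 Synchronous implementations

The same expansion gives [1, Proposition 5].

**Proposition 4 (Asymptotic rate of $\mathcal J$).** *Under Assumption 1, if the sequence $x^{k+1}=\mathcal J(x^k)$ converges to $x^\star$, then $x^k=x^\star+Ez^k$ for large $k$, with*
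$$z^{k+1}=(I-\tilde T\tilde H)z^k+o(\|z^k\|).$$

*Proof.* Repeat Step 2 with $\xi^i=x$. The steps equal $1$ by definition, the term $-L(y-x)$ disappears from (11), and (12) holds with $M=\tilde T^{-1}$. ∎

### 3.2 Random implementations

Now let each iteration apply Algorithm 1 in a single direction $\phi^k$, drawn independently with probabilities $\pi_1,\dots,\pi_n>0$. As in [1, Proposition 6], suppose that $\sigma\le\frac12$ and that the scaling $T$ is constant, with
$$f(y)\le f(x)+\nabla f(x)'(y-x)+\tfrac12\|y-x\|_{T^{-1}}^2,\qquad\forall x,y\in\mathbb R^m.\tag{15}$$
Let $P_i$ be the projection onto the $i$th block of reduced coordinates. Set $G_i:=I-P_i\tilde T\tilde H$, $V:=\operatorname{diag}(\pi_1T_1,\dots,\pi_nT_n)^{-1}$ and $\tilde V:=E'VE$. For $W\succ0$, define
$$R(W):=\rho\Big(\sum\nolimits_i\pi_iG_i'WG_iW^{-1}\Big)=\max_{z\ne0}\frac{\sum_i\pi_i\|G_iz\|_W^2}{\|z\|_W^2}.$$

**Proposition 5 (Asymptotic rate of the random method).** *Under these conditions and Assumption 1, the following holds almost surely. The iterates converge to $x^\star$, and $x^k=x^\star+Ez^k$ for large $k$, with $z^{k+1}=G_{\phi^k}z^k+o(\|z^k\|)$. If $\tilde H\succ0$, then $R(\tilde H)<1$, $R(\tilde V)<1$, and*
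$$\mathbb E[h(x^{k+1})\mid x^k]\le(R(\tilde H)+o(1))\,h(x^k).$$
*For any $\gamma>0$, the same inequality then holds for $\Psi(x):=h(x)+\gamma\|x-x^\star\|_V^2$, with the factor $\max\{R(\tilde H),R(\tilde V)\}$. If $\tilde H$ is singular, the inequality for $h$ holds with the factor $1$.*

*Proof.* By (15) and criterion (16) in the Appendix, all step sizes equal $1$. So $x^{k+1}$ is $x^k$ with block $\phi^k$ copied from $y^k:=\mathcal J(x^k)$. By (2), $h$ never increases, and its conditional expected decrease is at least $c\,(\min_i\pi_i)\|y^k-x^k\|^2$. Hence $\sum_k\|y^k-x^k\|^2<\infty$ almost surely, and the argument of Step 1 gives $x^k\to x^\star$.

By Step 2 for $\mathcal J$, the vector $y^k-x^\star$ eventually lies in the reduced space. So does $x^k-x^\star$, once every block has been drawn again. The expansion of $z^{k+1}$ is then that of $\mathcal J$ in the drawn block.

Let $\tilde H\succ0$. By (15), $\tilde H\preceq\tilde T^{-1}$, so $Q=2\tilde T^{-1}-\tilde D\succ0$. With $\Pi:=\sum_i\pi_iP_i$, expanding the products gives
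$$\begin{aligned}\sum\nolimits_i\pi_iG_i'\tilde HG_i&=\tilde H-\tilde H\tilde T\,\Pi Q\,\tilde T\tilde H\prec\tilde H,\\ \sum\nolimits_i\pi_iG_i'\tilde VG_i&=\tilde V-2\tilde H+\tilde H\tilde T\tilde H\preceq\tilde V-\tilde H\prec\tilde V.\end{aligned}$$
Both factors are therefore below $1$. The conditional inequalities follow by inserting the expansion of $z^{k+1}$ into $h(x^\star+Ez)=\frac12\|z\|_{\tilde H}^2+o(\|z\|^2)$ and $\|Ez\|_V^2=\|z\|_{\tilde V}^2$. ∎

**Remark 2.** These are the conditional inequalities that appear in the proof of [1, Proposition 6]. The statement there refers to unconditional expectations, for which the rate can be worse. Take $X=\mathbb R\times[0,\infty)$, $f(x)=\frac12\|x\|^2+x_2$, $T=I$, $\pi=(0.9,0.1)$ and $x^0=(0,1)$. Each step sets the drawn coordinate to zero. Thus $R(\tilde H)=0.1$, while $\mathbb E\,h(x^k)=\frac32(0.9)^k$.

## Appendix: proofs and auxiliary results

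*Proof of Proposition 1.* Taking $w_i=x_i$ in (3) gives $-\nabla_if(x)'d\ge\|d\|_B^2$. Hence (2) holds as soon as
$$f(x^+)-f(x)-\nabla_if(x)'d\le(1-\sigma)\|d\|_B^2.\tag{16}$$
The left side is at most $\frac\ell2\|d\|^2$, so every $t\le2(1-\sigma)/(\ell\bar\lambda)$ passes the test. This proves the first claim.

Now let $t=1$ and $e:=\|x-x^\star\|$. Take $w_i=x_i^\star$ in (3) and add the optimality condition $g_i'(x_i+d-x_i^\star)\ge0$ to obtain
$$[\nabla_if(x)-g_i+Bd]'(d+x_i-x_i^\star)\le0.$$
Thus $\|d\|^2/\bar\lambda\le(\ell+1/\underline\lambda)\,e\|d\|+\ell e^2$, and $d=O(e)$.

As $x\to x^\star$, the left side of (16) is therefore $\frac12d'H_{ii}d+o(\|d\|^2)$, while $B\to T_i(x^\star)^{-1}$. Under (5), inequality (16) holds for $x$ near $x^\star$. ∎

The last result is a version of the linear convergence theorem of [7, Section 10.1]. Attainment is shown by the usual invariant-cone argument.

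**Lemma 1 (Root rates).** *Let $\Phi(z)=Sz+o(\|z\|)$ be defined near $0$. Suppose that $0$ is asymptotically stable: orbits starting close enough to $0$ stay in any prescribed neighborhood and converge to $0$. Then every orbit converging to $0$ satisfies $r(z^k)\le\rho(S)$, and one of them attains equality.*

*Proof.* For fixed $N$, the $N$th iterate satisfies $\Phi^N(z)=S^Nz+o(\|z\|)$. Given $\theta>\rho:=\rho(S)$, Gelfand's formula provides $N$ with $\|S^N\|<\theta^N$. Then $\|z^{k+N}\|\le\theta^N\|z^k\|$ for large $k$, so $r(z^k)\le\theta$. This proves the bound.

For equality we may assume $\rho>0$. Split $z=u+w$ along the real invariant subspaces of $S$ associated with the eigenvalues of modulus $\rho$ and with the remaining ones. Let $\rho_0\in[0,\rho)$ bound the moduli of the latter, and put $K:=\{z\ne0\mid\|w\|\le\|u\|\}$. For $\theta\in(\rho_0,\rho)$, apply Gelfand's formula to $S^{-1}$ on the first subspace and to $S$ on the second. It provides $N$ such that
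$$\|S^Nu\|\ge2\theta^N\|u\|,\qquad\|S^Nw\|\le\tfrac12\theta^N\|w\|.$$
On $K$ the remainder in $\Phi^N$ is $o(\|u\|)$. Hence there is a neighborhood $U_\theta$ of $0$ such that $\Phi^N$ maps $K\cap U_\theta$ into $K$ and multiplies $\|u\|$ there by at least $\theta^N$. Consequently, an orbit that starts in $K$ and stays in $U_\theta$ visits $K$ infinitely often and has root rate at least $\theta$.

Fix one value of $\theta$. By stability, such an orbit exists and converges to $0$. For every other $\theta\in(\rho_0,\rho)$, some tail of this same orbit starts in $K$ and stays in $U_\theta$. Its root rate is therefore $\rho$. ∎
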